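\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\\}

\DeclareMathOperator{\He}{Sym}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Dimension-free sum of squares certificates for LPV systems whose parameters undergo independent Poissonian jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider polynomial LPV systems whose $N$ parameters lie in $[-1,1]$, jump independently according to bounded polynomial kernels, and mix in time $\tmix$. Suppose that the data have degree $m$, that the state matrix has a norm bound $L$ certified by a low-order sum of squares (SOS), and that the system is mean-square stable with rate $\alpha$ and overshoot $\beta$. We prove that the SOS Lyapunov program certifies the rate $\alpha-\eps$ at a degree that depends neither on $N$ nor on the state dimension. Each monomial involves only $O_m((1+L\tmix)\log(2\beta L/\eps))$ parameters, and the linear dependence on the mixing time is optimal. Given a bound on the optimal quadratic cost, a convex program for gain-scheduled stabilization is also feasible at a dimension-free degree. In contrast, the degree may have to grow linearly with $N$ when the parameters share one clock, or when the $L_2$-gain is to be certified.
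\end{abstract}

\section{Introduction}

Linear parameter-varying (LPV) systems are usually studied through LMIs that must hold at every point of a parameter set. Briat \cite{Briat} derived such conditions for piecewise constant parameters subject to Poissonian jumps, a class that extends Markov jump linear systems \cite{Costa} to a continuum of modes, and solved them by sum of squares (SOS) programming. Two issues are raised in that work. One is whether the SOS conditions are necessary, which is discussed for a single parameter and without a degree bound. The other is the growth of the programs with the number $N$ of parameters, which is regarded there as inherent to parameter-dependent LMIs.

The general theory supports this view. Strictly feasible parameter-dependent LMIs have polynomial solutions \cite{Bliman} and SOS certificates \cite{SchererHol}. However, the degree bounds for positive polynomials on a cube grow with $N$ \cite{LaurentSlot}, and they have to \cite{Grigoriev,Schoenebeck}. A bound on the degree of a Lyapunov function, as in \cite{Peet}, does not by itself bound the degree needed to prove that this function decreases. For finitely-valued parameters, the classical exact conditions have exponentially many blocks, while scalable conditions such as those of \cite{Ogura} are only sufficient.

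This paper shows that the dependence of the degree on $N$ disappears when each parameter has its own clock. Every parameter follows the scalar model of \cite{Briat}, independently of the others, and forgets its initial value in a time $\tmix$. The jumps are not assumed to be fast. The data have degree $m$, and $L$ is a bound on the system matrices that is itself certified by squares of functions of $m$ parameters at a time (Definition \ref{def:local}).

There are three results. Firstly, if the system is mean-square stable with rate $\alpha$ and overshoot $\beta$, then the SOS program certifies the rate $\alpha-\eps$ with squares of polynomials whose monomials involve at most
\begin{equation}\label{eq:order}
  k\le C_m\,(1+L\tmix)\,\log\frac{2\beta L}{\eps}
\end{equation}
parameters (Theorem \ref{th:main}). Their degree is also independent of $N$ and of the state dimension $n$. Secondly, a convex SOS program for gain-scheduled state-feedback is feasible whenever any causal control achieves a given quadratic cost, again at a degree independent of the dimensions (Theorem \ref{th:synth}). Thirdly, these statements are delimited by lower bounds (Theorem \ref{th:lower}). The factor $L\tmix$ in \eqref{eq:order} is necessary, and no dimension-free bound exists for a common clock or for the Bounded Real Lemma. The constants in our upper bounds are large, so the results concern the scaling of the programs and not the degree to use in practice.

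The main idea is to write the second moment as a Gram matrix in coordinates that rotate with the initial parameter. After a few mixing times, each of the $N$ rotations is small. Markov's inequality for polynomials shows that their joint effect on the dynamics is small too, uniformly in $N$, in a norm that carries an SOS certificate. Several tools are borrowed. Noise operators and decompositions by the number of interacting variables are standard in the analysis of Boolean functions \cite{ODonnell}, and truncations of this type are familiar for open quantum systems; see e.g. \cite{Vadimov}. The use of Markov's inequality follows \cite{Wilhelmsen,Nisan}, and the inversion of a positive polynomial kernel in Lemma \ref{lem:poly} follows \cite{FangFawzi,LaurentSlot}.

\noindent\textbf{Outline.} Section \ref{sec:prel} introduces the systems and a calculus for certificates. Stability is treated in Section \ref{sec:stab} and state-feedback in Section \ref{sec:stabz}. Section \ref{sec:comp} contains the lower bounds and Section \ref{sec:ex} two examples.

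\noindent\textbf{Notations.} Hilbert spaces are real, $F^*$ is the adjoint of $F$, and $\He[F]=F+F^*$. The vector $\rho^{i,\theta}$ is $\rho$ with its $i$-th entry replaced by $\theta$. Expectation given $\rho(0)=\xi$ is written $\E_\xi$. The symbol $C_m$ stands for constants that depend only on $m$. A quantity is \emph{dimension-free} if it is bounded in terms of the constants named in the statement under consideration, which never include $N$, $n$ or the number of inputs.

\section{Preliminaries}\label{sec:prel}

\subsection{The system and the SOS program}

Consider the system
\begin{equation}\label{eq:syst}
  \dot x(t)=A(\rho(t))x(t)+B(\rho(t))u(t),\qquad x(0)=x_0\in\R^n,
\end{equation}
where $\rho(t)\in\mathcal P=[-1,1]^N$ is the Markov process with generator
\begin{equation}\label{eq:jump}
  \J=\sum_{i=1}^N\J_i,\qquad \J_iF(\rho)=\int_{-1}^1\lambda_i(\rho_i,\theta)\,[F(\rho^{i,\theta})-F(\rho)]\,d\theta .
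\end{equation}
This is an instance of the general jump model of \cite{Briat}. For $N>1$, it differs from the case worked out there, in which all the parameters jump together.

\begin{assumption}\label{ass}
The functions $A$, $B$ and $\lambda_i$ are polynomials of total degree at most $m$, where $m\ge1$, and $0\le\lambda_i\le\Lambda$ on $[-1,1]^2$. For each $i$, the laws of $\rho_i(\tmix)$ from any two initial values differ by at most $1/2$ on every Borel set.
\end{assumption}

For instance, if $\lambda_i\ge\lambda_0>0$, one can take $\tmix=\log 2/(2\lambda_0)$. By the usual contraction argument, $\rho_i$ has a stationary law $\mu_i$, and the law of $\rho_i(j\tmix)$ differs from $\mu_i$ by at most $2^{-j}$ on every Borel set.

Let $\Phi_t$ be the state-transition matrix of \eqref{eq:syst} and let $\A P=\He[PA]+\J P$. This is a bounded operator on bounded Borel functions with symmetric values, and Dynkin's formula gives $(e^{t\A}P)(\xi)=\E_\xi[\Phi_t^TP(\rho(t))\Phi_t]$.

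\begin{define}
For $\alpha>0$ and $\beta\ge1$, the system with $u\equiv0$ is \emph{$(\alpha,\beta)$-stable} if $\E_\xi\|x(t)\|^2\le\beta e^{-2\alpha t}\|x_0\|^2$ for all $t\ge0$, $x_0\in\R^n$ and $\xi\in\mathcal P$.
\end{define}

As in \cite{Briat}, this holds if the LMI $\A P+2\alpha P\preceq0$ has a solution with $I\preceq P\preceq\beta I$.

For $J\subseteq\{1,\dots,N\}$, let $g_J=\prod_{i\in J}(1-\rho_i^2)$. We denote by $\Sigma_{k,r}$ the cone of the matrices
\[
  \sum_{|J|\le k}g_J\,G_J^TG_J,
\]
where $G_J$ is a polynomial matrix of degree at most $r$ in each variable, and each monomial of $G_J$ involves at most $k-|J|$ variables outside $J$. The program below is that of \cite{Briat}, with the jump term \eqref{eq:jump}, with $\mathcal P$ described by the inequalities $g_J\ge0$, and with restricted monomials. Its feasibility proves mean-square stability with rate $\alpha$.

\begin{center}
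\fbox{\parbox{0.85\textwidth}{\textbf{Box 1.} Find a symmetric polynomial matrix $P$ such that
\[
 P-I\in\Sigma_{k,r},\qquad -\A P-2\alpha P\in\Sigma_{k,r}.
\]}}
\end{center}

\subsection{A calculus for certificates}

We will first construct certificates that are not polynomial. Consider functions on a product $\mathcal X_1\times\dots\times\mathcal X_N$ whose values are bounded operators between Hilbert spaces. A \emph{grid} is a product of finite subsets of the $\mathcal X_i$.

\begin{define}\label{def:local}
A function has \emph{order} at most $k$ if it is a sum of functions of at most $k$ variables each. We write $M\succeq_kM'$ if, on every grid, $M-M'=G^*G$ for some $G$ of order at most $k$. For $F$ of order at most $k$, we set
\[
  \|F\|_k=\inf\{c\ge0:\ c^2I\succeq_kF^*F\}.
\]
\end{define}

By inclusion--exclusion, $F$ has order at most $k$ exactly when its mixed differences in $k+1$ distinct variables vanish. The summands can then be taken to be linear combinations of copies of $F$ with some variables frozen.

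Our size assumption is $\|A\|_m\le L$. It holds if $L^2I-A^TA\in\Sigma_{m,r}$ for some $r$. It also holds with $L=\|A_0\|+\|E\|\|F\|$ if $A=A_0+ED(\rho)F$, where $D$ is a diagonal matrix of monomials of degree at most $m$, because $(I-D^2)^{1/2}$ has order at most $m$. Every $A$ of degree at most $m$ can be written in this way. Note that $(\alpha,\beta)$-stability forces $\alpha\le L$.

\begin{lemma}\label{lem:calc}
\begin{enumerate}[(a)]
\item The cone $\{M\succeq_k0\}$ and the ball $\{\|F\|_k\le1\}$ are convex and closed under pointwise limits. Thus $\|\cdot\|_k$ obeys the triangle inequality for sums and integrals. It dominates the supremum norm and is nonincreasing in $k$.
\item $\|FF'\|_{k+l}\le\|F\|_k\|F'\|_l$ and $\|F^*\|_{2k}\le\|F\|_k$. If $M\succeq_k0$ and $F$ has order at most $l$, then $F^*MF\succeq_{k+l}0$.
\item If $F$ is square and $\|F\|_k\le c$, then $2cI\pm\He[F]\succeq_k0$.
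\item A product $\bigotimes_i\mathcal K_i$ of Markov kernels, acting on bounded Borel matrix-valued functions, preserves $\succeq_k$ and does not increase $\|\cdot\|_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Certificates are added by stacking them. If $H=tF+(1-t)F'$ with $t\in[0,1]$, then
\[
 I-H^*H=t(I-F^*F)+(1-t)(I-F'^*F')+t(1-t)(F-F')^*(F-F').
\]
On a grid, let $(\chi_a)$ be an orthonormal basis of the scalar functions of order at most $k$. A certificate for $M$ is an operator matrix $\Gamma\succeq0$ with $M=\sum_{a,b}\chi_a\chi_b\Gamma_{ab}$. Since $\sum_a\Gamma_{aa}=\sum_\xi M(\xi)$, the certificates of a convergent sequence are bounded. Any weak limit point certifies the limit.

(b) The last claim is immediate. It gives the first, since $I-F'^*F^*FF'=(I-F'^*F')+F'^*(I-F^*F)F'$. If $F^*F+G^*G=I$, then the column $V$ formed by $F$ and $G$ is an isometry. Hence $I-VV^*$ is a projection of order at most $2k$, and so equals its own square. Its first diagonal block is $I-FF^*$.

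(c) Use $c(2cI\pm\He[F])=(cI\pm F)^*(cI\pm F)+(c^2I-F^*F)$.

(d) On a grid, draw $\sigma_i(a)$ from $\mathcal K_i(a,\cdot)$, independently for all $i$ and $a$. Then $(\bigotimes_i\mathcal K_i)F$ is the expectation of $F\circ\sigma$. Composition with a coordinatewise map preserves certificates, and (a) applies.
\end{proof}

The next result says that perturbing all the $N$ coordinates by $\delta$ costs $O(\delta)$ and not $O(N\delta)$.

\begin{lemma}\label{lem:pert}
\begin{enumerate}[(a)]
\item Let $F$ be a Borel matrix-valued function with $\|F\|_k\le1$. Let the $\mathcal K_i$ be Markov kernels, and let the $\mathcal D_i$ be signed kernels with zero mass and total variation at most $\delta$. Then
\[
 \Big\|\sum_i\Big(\mathcal D_i\otimes\bigotimes_{j\ne i}\mathcal K_j\Big)F\Big\|_k\le4k^2\delta,\qquad
 \Big\|\bigotimes_i(\mathcal K_i+\mathcal D_i)F-\bigotimes_i\mathcal K_iF\Big\|_k\le e^{4k^2\delta}-1.
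\]
\item Let $A$ have degree at most $m$ and $\|A\|_m\le1$. Let $X_i(\xi_i)$ and $Y_i(\xi_i)$ be self-adjoint contractions on a Hilbert space $H_i$. Then, as functions of $\xi$ with values acting on $\bigotimes_iH_i\otimes\R^n$,
\[
 \|A(X)\|_m\le1,\qquad \|A(X)-A(Y)\|_m\le4m^2\sup_{i,\xi_i}\|X_i(\xi_i)-Y_i(\xi_i)\|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p$ be a polynomial map of degree at most $k$ from the affine hull of a convex set $\mathcal C$ to a normed space, with $\|p\|\le1$ on $\mathcal C$. For $y,u\in\mathcal C$, Markov's inequality on the segment $[y,u]$, applied after composition with a linear functional, gives $\|Dp(y)(u-y)\|\le2k^2$. So, for $u,v\in\mathcal C$, the derivative of $p$ in the direction $u-v$ is bounded by $4k^2$ on $\mathcal C$. This derivative is again a polynomial of degree at most $k$. Iterating and summing the Taylor series yields
\begin{equation}\label{eq:markov}
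 \|p(y+\delta(u-v))-p(y)\|\le e^{4k^2\delta}-1 .
\end{equation}
We now fix a grid.

(a) Let $\mathcal C$ be the set of tuples of Markov kernels and $p(\mathcal K)=\bigotimes_i\mathcal K_iF$. This map has degree at most $k$ because $F$ has order at most $k$, and it is bounded by Lemma \ref{lem:calc}(d). The Jordan decomposition writes $\mathcal D_i$ as $\delta$ times a difference of two Markov kernels. Both bounds follow.

(b) Suppose first that the $X_i(\xi_i)$ have finite spectra. These spectra lie in a grid of $\mathcal P$, on which $I-A^TA=G^*G$ with $G$ of order at most $m$. The functional calculus gives $I-A(X)^*A(X)=G(X)^*G(X)$, and $G(X)$ has order at most $m$ in $\xi$. The general case follows by norm approximation and Lemma \ref{lem:calc}(a).

Next, let $\delta>0$ be the supremum in the statement. Apply \eqref{eq:markov} to $p=A$ on the set of all tuples of self-adjoint contractions, with $u=-v=(X-Y)/\delta$ and step $\delta/2$. The difference is at most $\min\{2,e^{2m^2\delta}-1\}\le4m^2\delta$.
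\end{proof}

Taking $\mathcal K_i=I$ and $\mathcal D_i=\J_i$ in part (a) gives
\begin{equation}\label{eq:Jbound}
  \|\J F\|_k\le16\Lambda k^2\|F\|_k .
\end{equation}

\section{Stability analysis}\label{sec:stab}

\subsection{Certificates of bounded order}

The following result is the core of the paper.

\begin{proposition}\label{prop:core}
Let Assumption \ref{ass} hold, let $\|A\|_m\le1$, and let the system be $(\eps,\beta)$-stable. Then there exist an integer $k\le C_m(1+\tmix)\log(2\beta/\eps)$ and a Borel function $P_1$ with symmetric values such that
\[
  P_1\succeq_k3I,\qquad-\A P_1\succeq_k3I,\qquad\|P_1\|_k\le2^k .
\]
\end{proposition}
\begin{proof}
Define the constants
\[
 \omega=e^{2\pi m},\quad \delta=\frac{\eps}{16m^2\omega\sqrt\beta},\quad
 \tau=\tmix\Big\lceil\log_2\frac{8}{\delta^2}\Big\rceil,\quad
 c_0=\frac{4\beta}{\eps}e^{2(\omega+1)\tau},
\]
and let $\ell=\lceil\log_2(16\omega c_0)\rceil$ and $k=2m(2\ell+1)$. Since $\eps\le1$, this $k$ satisfies the stated bound.

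\medskip\noindent\emph{Step 1: the candidate.} The function $P(\xi)=\int_0^\infty\E_\xi[\Phi_t^T\Phi_t]\,dt$ is bounded and solves $\A P=-I$. Let $E_i$ average the $i$-th variable with respect to $\mu_i$, and set
\[
  \mathcal T_s=\prod_{i=1}^N\big(\sin^2(\pi s/2)\,I+\cos^2(\pi s/2)\,E_i\big).
\]
Then $\mathcal T_1=I$, and $\mathcal T_s$ commutes with $\J$ because $E_i\J_i=\J_iE_i=0$. Let $\widehat{\mathcal T}$ be the Taylor polynomial of $\mathcal T_s$ of degree $2\ell$ at $s=0$, evaluated at $s=1$. Put $\widehat P=\widehat{\mathcal T}P$. As $\widehat{\mathcal T}$ commutes with $\J$ and fixes constants, we have
\begin{equation}\label{eq:residual}
  \A\widehat P=-I-\He[R],\qquad R=\widehat{\mathcal T}(PA)-\widehat PA .
\end{equation}
We will prove that
\begin{equation}\label{eq:goal}
  \|\widehat P\|_k\le c_0,\qquad \widehat P\succeq_k-\tfrac1{16}I,\qquad\|R\|_k\le\tfrac1{16}.
\end{equation}
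Then $P_1=16\widehat P+4I$ has the required properties. Indeed, Lemma \ref{lem:calc}(c) gives $-\A P_1=16I+\He[16R-4A]\succeq_k6I$.

To prove \eqref{eq:goal}, we restrict $\xi$ to an arbitrary grid $\prod_i\mathcal G_i$.

\medskip\noindent\emph{Step 2: rotating coordinates.} Fix $i$. A label $a\in\mathcal G_i$ stands for the initial value $a$, and an additional label $\circ$ stands for the initial law $\mu_i$. Let $\nu_a$ be the corresponding law of $\rho_i(\tau)$, and let $\nu$ be the average of the $\nu_a$ over all the labels.

Take a probability space $\Omega_i^-$ carrying a variable $b$ with law $\nu$ and, for each label $a$, a path $y^a$ on $[0,\tau)$. Given $b$, this path follows a version of the conditional law of $\rho_i$ started from $a$, given $\rho_i(\tau)=b$. Take a second space $\Omega_i^+$ carrying a Poisson process on $(\tau,\infty)$ of rate $2\Lambda$ with independent uniform marks. By thinning, it drives a copy $y(t)$, $t\ge\tau$, of the $i$-th parameter with $y(\tau)=b$. On $\Omega_i^-\times\Omega_i^+$, set $y^a(t)=y(t)$ for all $a$ and all $t\ge\tau$.

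The function $\psi_a=(d\nu_a/d\nu)^{1/2}(b)$ is a unit vector of $L^2(\Omega_i^-)$. Under the probability with density $\psi_a^2$, the whole path $y^a$ has the law of $\rho_i$ started from $a$. Moreover, by the choice of $\tau$,
\[
  \|\psi_a-\psi_\circ\|^2\le\int|d\nu_a-d\nu_\circ|\le\delta^2/4 .
\]
Let $O_a$ be the rotation of $L^2(\Omega_i^-)$ that maps $\psi_\circ$ to $\psi_a$ and fixes the vectors orthogonal to both. Then $O_\circ=I$ and $\|O_a-I\|\le\delta/2$. On the space
\[
  H_i=L^2(\Omega_i^-)\otimes L^2(\Omega_i^+)\otimes\R^{\mathcal G_i\cup\{\circ\}},
\]
let $Y_i(t)$ be multiplication by $\diag_a(y^a(t))$. Let $W_i(\xi_i,s)$ be the plane rotation of the last factor that maps $e_\circ$ to $\cos(\pi s/2)e_\circ+\sin(\pi s/2)e_{\xi_i}$. Define
\[
  S_i=\diag_a(O_a)\,W_i(\xi_i,s),\qquad X_i(t)=S_i^*Y_i(t)S_i .
\]
For real $s$, the operator $X_i(t)$ is a self-adjoint contraction that depends on $\xi$ only through $\xi_i$. It is a trigonometric polynomial of degree at most two in $\pi s/2$, and it does not depend on $\xi$ when $s=0$. For $t\ge\tau$, the operator $Y_i(t)$ commutes with $W_i$, so that
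\begin{equation}\label{eq:close}
  \|X_i(t)-Y_i(t)\|\le\delta,\qquad t\ge\tau .
\end{equation}

Let $\mathcal H=\bigotimes_iH_i\otimes\R^n$, and let $\mathbf e:\R^n\to\mathcal H$ be the isometry $x\mapsto\bigotimes_i(\psi_\circ\otimes1\otimes e_\circ)\otimes x$. Let $\Psi_t$ be the transition operator of $A(X(t))$. It is the conjugate by $\bigotimes_iS_i$ of multiplication by the transition matrix along the paths $Y$. Now
\[
  S_i(\psi_\circ\otimes1\otimes e_\circ)=\cos(\pi s/2)\,\psi_\circ\otimes1\otimes e_\circ+\sin(\pi s/2)\,\psi_{\xi_i}\otimes1\otimes e_{\xi_i}.
\]
The square of this vector is the density under which the $i$-th path starts from $\xi_i$ with probability $\sin^2(\pi s/2)$, and from $\mu_i$ otherwise. Consequently,
\begin{align}
  \mathcal T_sP&=\int_0^\infty(\Psi_t\mathbf e)^*\,\Psi_t\mathbf e\,dt,\label{eq:gram1}\\
  \mathcal T_s(PA)-(\mathcal T_sP)A&=\int_0^\infty(\Psi_t\mathbf e)^*\,\Psi_t\varphi\,dt,\qquad\varphi=A(X(0))\mathbf e-\mathbf eA(\xi).\label{eq:gram2}
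\end{align}
When $s=1$, the paths start from $\xi$. Hence $\varphi$ vanishes at $s=1$.

\medskip\noindent\emph{Step 3: decay of the Taylor coefficients.} For a power series $F=\sum_js^jF_j(\xi)$, define
\[
  \tn F=\sum_{j\ge0}2^j\|F_j\|_{mj}.
\]
This norm is submultiplicative by Lemma \ref{lem:calc}(b).

The function $A(X(t))$ is a trigonometric polynomial in $s$ with frequencies at most $\pi m$. By Lemma \ref{lem:pert}(b), its norm $\|\cdot\|_m$ is at most one for real $s$. Bernstein's inequality then bounds the norm $\|\cdot\|_m$ of its $j$-th Taylor coefficient by $(\pi m)^j/j!$. Its constant coefficient does not depend on $\xi$, and so has order zero. The same argument, with \eqref{eq:close}, applies to $\Delta(t)=A(X(t))-A(Y(t))$. We obtain
\begin{equation}\label{eq:coeff}
  \tn{A(X(t))}\le\omega\quad(t\ge0),\qquad\tn{\Delta(t)}\le4m^2\delta\omega=\frac{\eps}{4\sqrt\beta}\quad(t\ge\tau).
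\end{equation}

For $t\ge\tau$, let $\mathcal H_t\subset\mathcal H$ consist of the vectors that do not depend on the Poisson points and marks after time $t$. It is invariant under $X_i(t')$ and $Y_i(t')$ for $t'\le t$. Let $V_{t,t'}$ be the transition operator of $A(Y(\cdot))$, for $t\ge t'\ge\tau$. It depends on neither $\xi$ nor $s$. After time $\tau$, the process $Y$ is an ordinary parameter trajectory. Conditioning on the past at time $t'$ and using stability therefore shows that the restriction of $V_{t,t'}$ to $\mathcal H_{t'}$ has norm at most $\sqrt\beta e^{-\eps(t-t')}$.

Let $v$ be a series with $\tn v<\infty$ whose coefficients map $\R^n$ into $\mathcal H_\tau$. The Peano--Baker series and \eqref{eq:coeff} give $\tn{\Psi_tv}\le e^{\omega t}\tn v$. For $t\ge\tau$, we have
\[
  \Psi_tv=V_{t,\tau}\Psi_\tau v+\int_\tau^tV_{t,t'}\Delta(t')\Psi_{t'}v\,dt',
\]
and $\Delta(t')\Psi_{t'}v$ has its range in $\mathcal H_{t'}$. For any $T\ge\tau$, the finite number $\Theta=\sup_{\tau\le t\le T}e^{\eps(t-\tau)/2}\tn{\Psi_tv}$ thus satisfies $\Theta\le\sqrt\beta e^{\omega\tau}\tn v+\Theta/2$. It follows that
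\[
  \tn{\Psi_tv}\le2\sqrt\beta\,e^{(\omega+1)\tau}e^{-\eps t/2}\tn v,\qquad t\ge0 .
\]
Since $\tn{\mathbf e}=1$, we conclude that
\begin{equation}\label{eq:decay}
  \int_0^\infty\tn{\Psi_t\mathbf e}\,\tn{\Psi_tv}\,dt\le c_0\tn v .
\end{equation}

\medskip\noindent\emph{Step 4: truncation.} Write $\Psi_t\mathbf e=\sum_js^jG_{t,j}$. By \eqref{eq:gram1},
\[
  \widehat P=\int_0^\infty\sum_{j+j'\le2\ell}G_{t,j}^*G_{t,j'}\,dt .
\]
Lemma \ref{lem:calc}(b) and \eqref{eq:decay} give $\|\widehat P\|_k\le c_0$. The terms with $j,j'\le\ell$ add up to an integral of squares of functions of order at most $m\ell$. All the other terms have $j+j'>\ell$, so their sum has norm $\|\cdot\|_k$ at most $2^{-\ell}c_0\le1/16$. By Lemma \ref{lem:calc}(c), this proves the second claim in \eqref{eq:goal}.

The residual $R$ is minus the tail of the series \eqref{eq:gram2} at $s=1$. Estimating that tail would require certificates of unbounded order, so we divide by $1-s$ instead. Write $\varphi=\sum_js^j\varphi_j$. The bounds of Step 3 give $\sum_{j\ge1}2^j\|\varphi_j\|_m\le\omega$, with the same order $m$ for all $j$. Since $\varphi$ vanishes at $s=1$,
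\[
  \varphi=(1-s)v,\qquad v_j=-\sum_{l>j}\varphi_l,\qquad\tn{sv}\le2\omega .
\]
Now $R$ is the sum of the coefficients of \eqref{eq:gram2} up to degree $2\ell$. This sum telescopes to the coefficient of $s^{2\ell+1}$ in $\int_0^\infty(\Psi_t\mathbf e)^*\Psi_t(sv)\,dt$. By Lemma \ref{lem:calc}(b) and \eqref{eq:decay},
\[
  \|R\|_k\le2^{-2\ell-1}\cdot2\omega c_0\le1/16 .
\]
None of the bounds depends on the grid, so \eqref{eq:goal} is proved.
\end{proof}

\subsection{Polynomial certificates}

We now convert these certificates into polynomial ones, starting with the case in which the certified matrix is already a polynomial.

\begin{lemma}\label{lem:poly}
Let $M$ be a symmetric polynomial matrix of degree at most $d$ in each variable, with $\|M\|_k\le c$ and $M\succeq_kI$ on $\mathcal P$. Then $M\in\Sigma_{k,r}$ for some $r$ that depends only on $k$, $d$ and $c$.
\end{lemma}
\begin{proof}
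Let $\mathcal Bf=\sum_{a=0}^rf(\theta_a)b_a$ be the Bernstein operator, where
\[
  \theta_a=-1+2a/r,\qquad b_a(\xi)=2^{-r}\binom ra(1+\xi)^a(1-\xi)^{r-a}.
\]
It maps the polynomials of degree at most $d$ into themselves, and tends to the identity on this space as $r\to\infty$. Choose $\delta>0$ with $c(e^{4k^2\delta}-1)\le1$. Then choose $r$ so that $\|\mathcal B^{-1}-I\|\le\delta$ on this space, for the supremum norm.

By the Hahn--Banach and Riesz theorems, each functional $f\mapsto(\mathcal B^{-1}f-f)(\theta_a)$ is represented by a signed measure of total variation at most $\delta$. Its mass is zero because $\mathcal B1=1$. Let $M'=(\mathcal B^{-1})^{\otimes N}M$. On the grid $\{\theta_a\}^N$, Lemma \ref{lem:pert}(a) gives $\|M'-M\|_k\le1$. Hence $M'=G^TG$ on this grid, with $G$ of order at most $k$, and $M=\mathcal B^{\otimes N}(G^TG)$.

Apply, in each variable in turn, the variance identity
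\[
  \mathcal B(G^TG)=(\mathcal BG)^T(\mathcal BG)+\sum_{a<a'}b_ab_{a'}\,[G(\theta_a)-G(\theta_{a'})]^T[G(\theta_a)-G(\theta_{a'})].
\]
Consider a term in which differences are taken in a set $J'$ of variables. It vanishes unless $|J'|\le k$. Otherwise, the matrix being squared is a polynomial in the other variables, of order at most $k-|J'|$ and of degree at most $r$ in each. For $i\in J'$, the weight $b_a(\rho_i)b_{a'}(\rho_i)$ has degree $2r$ and is either a square or $1-\rho_i^2$ times a square. Every term therefore belongs to $\Sigma_{k,r}$.
\end{proof}

\begin{theorem}\label{th:main}
Let Assumption \ref{ass} hold, let $\|A\|_m\le L$, and let the system \eqref{eq:syst}-\eqref{eq:jump} be $(\alpha,\beta)$-stable. Then, for every $\eps\in(0,\alpha)$, the program in Box 1 is feasible for the rate $\alpha-\eps$ with
\[
  k\le C_m(1+L\tmix)\log\frac{2\beta L}{\eps}
\]
and with $r$ depending only on $m$, $\beta$, $L/\eps$, $L\tmix$ and $\Lambda/L$. The solution can be chosen with $\|P\|_k\le2^k$.
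\end{theorem}
\begin{proof}
Replace $A$ by $A+(\alpha-\eps)I$ and measure time in units of $1/(2L)$. We may then assume that $\|A\|_m\le1$ and that the system is $(\eps,\beta)$-stable, and we have to solve Box 1 for the rate zero. Let $P_1$ and $k$ be given by Proposition \ref{prop:core}.

We smooth $P_1$ with the Bernstein--Durrmeyer kernel \cite{Derriennic}
\[
  d_q(\xi,\zeta)=\frac{q+1}{2}\sum_{a=0}^qb_a(\xi)b_a(\zeta),
\]
where the $b_a$ now have degree $q$. This kernel is symmetric, is a probability density in $\zeta$, and concentrates at $\zeta=\xi$ as $q\to\infty$, uniformly in $\xi$. Let $\mathcal K_i$ be its action on the $i$-th variable, let $\mathcal K=\bigotimes_i\mathcal K_i$, and let $P=\mathcal KP_1$. This is a polynomial of degree at most $q$ in each variable. By Lemma \ref{lem:calc}(d),
\[
  \|P\|_k\le2^k,\qquad P\succeq_k3I,\qquad-\mathcal K\A P_1\succeq_k3I .
\]
It remains to compare $\A P$ with $\mathcal K\A P_1$. Fix $h>0$.

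For the jump part, let $\bar\lambda_i(\xi)=\int\lambda_i(\xi,\theta)d\theta$. The commutator $\J_i\mathcal K_i-\mathcal K_i\J_i$ has zero mass and has the density
\[
  \int_{-1}^1\big[\lambda_i(\xi,\zeta)d_q(\zeta,\theta)-d_q(\xi,\zeta)\lambda_i(\zeta,\theta)\big]d\zeta+d_q(\xi,\theta)\big[\bar\lambda_i(\theta)-\bar\lambda_i(\xi)\big].
\]
The $\lambda_i$ are $m^2\Lambda$-Lipschitz in each variable. As $q\to\infty$, both parts of the integral therefore tend uniformly to $\lambda_i(\xi,\theta)$, and the last term tends to zero in $L^1(d\theta)$, uniformly in $\xi$. So the total variation is at most $h$ once $q$ is large in terms of $m$, $\Lambda$ and $h$. Lemma \ref{lem:pert}(a) gives
\[
  \|\J P-\mathcal K\J P_1\|_k\le4k^2h\,2^k .
\]

For the flow part, $PA-\mathcal K(P_1A)$ is the integral of $P_1(\zeta)[A(\xi)-A(\zeta)]$ against $\prod_id_q(\xi_i,\zeta_i)$. As a function of the $N$ pairs $(\xi_i,\zeta_i)$, the integrand has norm $\|\cdot\|_{k+m}$ at most $2^{k+1}$. For $q$ large in terms of $h$, the set $|\zeta_i-\xi_i|>h$ has mass at most $h$. Move this mass to $\zeta_i=\xi_i$, and bound the resulting change by Lemma \ref{lem:pert}(a). On any grid, the modified integral is an average of functions $(P_1\circ\sigma)(A-A\circ\sigma)$ with $|\sigma_i(a)-a|\le h$. Lemma \ref{lem:pert}(b), with $H_i=\R$, applies to these. Altogether,
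\[
  \|PA-\mathcal K(P_1A)\|_{k+m}\le2^{k+1}\big(e^{8(k+m)^2h}-1\big)+4m^2h\,2^k .
\]

Choosing $h$ small in terms of $k$ and $m$, and then $q$, we obtain $-\A P\succeq_{k+m}I$. By \eqref{eq:Jbound}, the norm $\|\A P\|_{k+2m}$ is dimension-free. Lemma \ref{lem:poly} now places $P-I$ and $-\A P$ in $\Sigma_{k+2m,r}$ for a dimension-free $r$. Renaming $k+2m$ as $k$ and returning to the original units proves the result.
\end{proof}

Thus the loss in the certified rate decreases exponentially with the number $k$ of parameters allowed to interact, uniformly in $N$ and $n$, provided that $r$ is chosen accordingly. The overshoot is a real hypothesis: if $\beta$ grows along a family of systems, then the bound on $k$ grows like $\log\beta$.

\section{Stabilization by state-feedback}\label{sec:stabz}

We now look for a gain-scheduled control law $u=K(\rho)x$, using the change of variables $Q=P^{-1}$, $U=KQ$, and one slack variable per clock. For a function $F$ of $\rho$, write $F_i=F(\rho^{i,\theta})$.

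\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{Box 2.} Find polynomial matrices $Q(\rho)=Q(\rho)^T$, $U(\rho)$ and $Z^i(\rho,\theta)=Z^i(\rho,\theta)^T$, of total degree at most $r$, such that
\begin{enumerate}[(C1)]
\item $Q-I\in\Sigma_{k,r}$;
\item $\begin{bmatrix}Z^i&Q-Q_i\\Q-Q_i&Q_i\end{bmatrix}\in\Sigma_{k,r}$ in the variables $(\rho,\theta)$, for $i=1,\dots,N$;
\item $-\Xi-I\in\Sigma_{k,r}$, where $\displaystyle\Xi=\He[AQ+BU]+\sum_{i}\int_{-1}^1\lambda_i(\rho_i,\theta)\,[Z^i+Q-Q_i]\,d\theta$.
\end{enumerate}}}
\end{center}

\begin{theorem}\label{th:synth}
Let Assumption \ref{ass} hold and let $\|[A\ \ B]\|_m\le L$.
\begin{enumerate}[(a)]
\item If the program in Box 2 is feasible, then $K=UQ^{-1}$ makes the system mean-square exponentially stable.
\item Suppose that, for every $x_0$ and $\xi$, some input progressively measurable with respect to the parameter history achieves
\[
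  \E_\xi\int_0^\infty\big(\|x(t)\|^2+\|u(t)\|^2\big)dt\le\kappa\|x_0\|^2 .
\]
Then the program is feasible with $k$ and $r$ depending only on $m$, $L\kappa$, $L\tmix$ and $\Lambda/L$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\A_K$ be the operator $\A$ associated with $A_K=A+BK$.

(a) By (C1), (C2) and a Schur complement,
\[
  Z^i+Q-Q_i\succeq(Q-Q_i)Q_i^{-1}(Q-Q_i)+Q-Q_i=Q(Q_i^{-1}-Q^{-1})Q .
\]
Hence $Q(\A_KQ^{-1})Q\preceq\Xi\preceq-I$. Since $Q$ and $Q^{-1}$ are bounded, stability follows.

(b) Rescale time so that $L=1$.

\medskip\noindent\emph{Step 1: the Riccati equation.} Let $\mathcal F(\Pi)=\He[\Pi A]-\Pi BB^T\Pi+I$, and consider
\[
  \dot\Pi_t=\J\Pi_t+\mathcal F(\Pi_t),\qquad\Pi_0=0,
\]
in the space of bounded Borel functions. Dynkin's formula and completion of squares show that $x_0^T\Pi_T(\xi)x_0$ is the optimal cost on $[0,T]$. So $\Pi_T$ is nondecreasing, satisfies $0\preceq\Pi_T\preceq\kappa I$, and exists for all $T$.

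Along the optimal trajectory on $[0,T]$, there is a time at which $\E\|x\|^2\le\kappa\|x_0\|^2/T$. Restarting optimally at this time gives $\Pi_{T'}\preceq\Pi_T+(\kappa^2/T)I$ for all $T'\ge T$. Hence $\Pi_T$ converges uniformly, with error at most $\kappa^2/T$, to a solution of $\J\Pi_\infty+\mathcal F(\Pi_\infty)=0$. Integrating $\frac{d}{dt}\|x\|^2\ge-2(\|x\|^2+\|u\|^2)$ up to the same time and letting $T\to\infty$ gives $\Pi_\infty\succeq I/2$.

\medskip\noindent\emph{Step 2: a polynomial gain.} Take $T=4\kappa^2$. The operators $e^{t\J}$ are contractions for the supremum norm, so differentiating the Riccati equation gives $\|\dot\Pi_t\|\le e^{2(1+\kappa)t}$. Therefore the scheme
\[
  \Pi\ \longmapsto\ e^{h\J}\Pi+\int_0^he^{t\J}\mathcal F(\Pi)\,dt
\]
has a local error $O(h^2)$ on $[0,T]$. By the discrete Gronwall lemma, its global error is $O(h)$, even if every step is computed with an additional error $h^2$. The constants depend only on $\kappa$. Fix $h$, dividing $T$, so that the global error is at most $1/4$.

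At each step, replace the exponentials by Taylor polynomials that achieve the accuracy $h^2$. If the current iterate is a polynomial with a dimension-free degree and a dimension-free norm at a dimension-free order, then \eqref{eq:Jbound} shows that a dimension-free number of terms suffices. Since $\J$ raises the degree by at most $m$, Lemma \ref{lem:calc} shows that the next iterate has the same properties. After $T/h$ steps, we obtain such a polynomial $\widetilde\Pi$ within $1/2$ of $\Pi_\infty$.

For $K=-B^T\widetilde\Pi$, we have
\[
  \A_K\Pi_\infty=-I-K^TK+(K+B^T\Pi_\infty)^T(K+B^T\Pi_\infty)\preceq-\tfrac34I .
\]
The closed loop is thus $(3/(8\kappa),2\kappa)$-stable. Moreover, $A_K$ has degree at most $m'$ and $\|A_K\|_{m'}\le L'$, for dimension-free $m'\ge m$ and $L'$. Apply Theorem \ref{th:main} with $\eps=3/(16\kappa)$ and rescale the solution. This gives a polynomial $P$ and dimension-free $k_0$, $r_0$ and $c>1$ such that
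\[
  P-I\in\Sigma_{k_0,r_0},\qquad-\A_KP\succeq_{k_0}I,\qquad\|P\|_{k_0}\le c .
\]

\medskip\noindent\emph{Step 3: a polynomial inverse.} Let $\sigma=(1-c^{-2})^{1/2}$. The identity
\[
  \sigma^2I-(I-P/c^2)^2=2c^{-2}(P-I)+c^{-4}(c^2I-P^2)
\]
shows that $\|I-P/c^2\|_{k_0}\le\sigma<1$. For an integer $j\ge1$, define
\[
  S=(I-P/c^2)^j,\qquad V=c^{-2}\sum_{l<j}(I-P/c^2)^l,\qquad Q=V+VS+S^2 .
\]
These matrices commute, $PV=I-S$, and $PQ=I+R$ with $R=S(P-I)S$. In what follows, all norms and certificates are taken at orders $O(j)$, with dimension-free constants, and we omit the index. We have $\|V\|\le2$, $\|Q\|\le5$ and $\|R\|\le(c+1)\sigma^{2j}$. A direct calculation gives
\begin{equation}\label{eq:inverse}
  \begin{bmatrix}P&I\\I&Q\end{bmatrix}
  =\begin{bmatrix}I\\V\end{bmatrix}(P-I)\begin{bmatrix}I\\V\end{bmatrix}^T
  +\begin{bmatrix}I\\V+S\end{bmatrix}\begin{bmatrix}I\\V+S\end{bmatrix}^T .
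\end{equation}

Set $U=KQ$ and $Z^i=(Q-Q_i)P_i(Q-Q_i)$. Evaluating \eqref{eq:inverse} at $\rho^{i,\theta}$ and applying the congruence $\diag(Q-Q_i,I)$ proves (C2). Adding $\diag(cI-P,0)$ to \eqref{eq:inverse} and applying the congruence $[-I/c\ \ I]$ certifies $Q\succeq I/c$. We also have the certified inequalities $c^2Q^2\succeq QP^2Q=(I+R)^2\succeq I$.

Expanding $Z^i$ with $P_iQ_i=I+R_i$ yields
\[
  Z^i+Q-Q_i=Q(P_i-P)Q-\He[Q(R_i-R)]+(Q_iR_i-QR).
\]
Therefore
\[
  -\Xi=-Q(\A_KP)Q+\He[RA_KQ+Q\J R]-\J(QR).
\]
The first term is certified to be at least $Q^2$, and so at least $c^{-2}I$. By \eqref{eq:Jbound}, the other terms have norm $O(j^2\sigma^{2j})$. A dimension-free choice of $j$ thus certifies $-\Xi\succeq I/(2c^2)$.

Multiply $Q$, $U$ and the $Z^i$ by $4c^2$, which preserves (C2). The polynomials $Q-I$ and $-\Xi-I$ then satisfy the hypotheses of Lemma \ref{lem:poly} with dimension-free constants. This proves (C1) and (C3).
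\end{proof}

The hypothesis of part (b) allows nonlinear controllers with unlimited memory. Unlike \eqref{eq:order}, the resulting degree bound is only qualitative.

\section{Computational considerations}\label{sec:comp}

\subsection{Size of the programs}

Membership of an $n\times n$ matrix in $\Sigma_{k,r}$ is expressed by at most $(N+1)^k$ semidefinite blocks, each of size at most $n(1+Nr)^k$. Consider a family of systems on which the constants in Theorem \ref{th:main} or Theorem \ref{th:synth} stay bounded. One fixed pair $(k,r)$ then works for the whole family, and the corresponding program has a size polynomial in $N$, $n$ and the number of inputs.

\subsection{Lower bounds on the degree}

We use the following theorem of Grigoriev \cite{Grigoriev} and Schoenebeck \cite{Schoenebeck}. For every $\delta>0$, there is $c>0$ such that the following holds for all large $N$. There exist signed monomials $\chi_e=\pm\rho_i\rho_j\rho_l$, each with three distinct indices, whose average $f$ satisfies $f\le\delta$ on $\{-1,1\}^N$. There also exists a linear functional $\widetilde\E$ on the functions of degree at most $2cN$ on $\{-1,1\}^N$ such that
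\[
  \widetilde\E1=1,\qquad\widetilde\E\chi_e=1\ \text{ for all }e,\qquad\widetilde\E p^2\ge0\ \text{ if }\deg p\le cN .
\]

Since $f$ is odd and multi-affine, $|f|\le\delta$ on $\mathcal P$. By Lemma \ref{lem:calc}(a), $\|f\|_3\le1$. Since $\widetilde\E(1-\chi_e)^2=0$, the Cauchy--Schwarz inequality gives $\widetilde\E[fp]=\widetilde\E p$ whenever $\deg p\le cN$. Below, a parameter that jumps is redrawn uniformly in $[-1,1]$.

\begin{theorem}\label{th:lower}
Let $f$, $\delta$ and $c$ be as above, let $2k+3\le cN$, and let $r$ be arbitrary. In (a) and (b), take $\delta=1/4$ and $A=f-1/2$, so that $\|A\|_3\le3/2$ and the system is $(1/4,1)$-stable whatever the parameter dynamics.
\begin{enumerate}[(a)]
\item If the parameters have independent clocks of rate $1/(2N)$, so that $\tmix=2N\log2$, then the program in Box 1 is infeasible for every rate $\alpha\ge0$.
\item The same conclusion holds if $\J$ is replaced by the generator of a single clock of rate $1/2$, at which all the parameters are redrawn independently.
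\item Let the parameters have independent clocks of rate $1$. The system $\dot x=-x+f(\rho)w$, $z=x$, has $L_2$-gain at most $\delta$. However, the SOS form of the Bounded Real Lemma of \cite{Briat},
\[
  P\in\Sigma_{k,r},\qquad M:=-\begin{bmatrix}\A P+1&Pf\\Pf&-\gamma^2\end{bmatrix}\in\Sigma_{k,r},
\]
is infeasible for $0<\gamma\le1/7$.
\end{enumerate}
\end{theorem}
\begin{proof}
The elements of $\Sigma_{k,r}$ are $\succeq_k0$ and have degree at most $2k$ on $\{-1,1\}^N$. The functional $\widetilde\E$ is nonnegative on the functions that are $\succeq_{k+3}0$.

In (a) and (b), $\J P+P/2$ is a positive combination of averages of $P$ over some of its variables. If $P$ solves Box 1, this combination is $\succeq_k0$ by Lemma \ref{lem:calc}(d). We reach the contradiction
\[
  0\ge\widetilde\E[\A P]\ge\widetilde\E[(2f-1)P]-\tfrac12\widetilde\E P=\tfrac12\widetilde\E P\ge\tfrac12 .
\]

In (c), the gain bound holds along every parameter trajectory because $|f|\le\delta$. Suppose that the program is feasible, and take $x_0=0$ and $w=1$ on $[0,1]$. Dynkin's formula gives
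\[
  \gamma^2-\int_0^1\E_\xi[x(t)^2]\,dt=\E_\xi[P(\rho(1))x(1)^2]+\int_0^1\E_\xi\begin{bmatrix}x(t)\\1\end{bmatrix}^TM(\rho(t))\begin{bmatrix}x(t)\\1\end{bmatrix}dt .
\]
Given the jump times and the redrawn values, $\rho_i(t)$ is a function of $\xi_i$ and $x(t)$ has order at most three in $\xi$. So the right-hand side is $\succeq_{k+3}0$, and $\E_\xi[x(t)^2]\succeq_3(\E_\xi x(t))^2$. Since $\J f=-3f$, we have $\E_\xi x(t)=\frac12(e^{-t}-e^{-3t})f(\xi)$. Applying $\widetilde\E$ and using $\widetilde\E f^2=1$ yields
\[
  \gamma^2\ge\frac14\int_0^1(e^{-t}-e^{-3t})^2dt>\frac1{49}.
\]
\end{proof}

Part (a) shows that \eqref{eq:order} has the optimal dependence on $L\tmix$ when the other constants are fixed. Part (b) shows that independence cannot be dropped. As $\delta$ is arbitrary, part (c) shows that no fixed degree estimates the $L_2$-gain within a constant factor, even with independent clocks.

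\section{Examples}\label{sec:ex}

\subsection{A network with fluctuating links}

Consider a graph with $n$ nodes, $N$ edges, maximal degree $\Delta$ and incidence matrix $E$. Let each edge have the weight $(1+\rho_e)/2$, and set
\[
  A(\rho)=A_0-E\diag_e\Big(\frac{1+\rho_e}{2}\Big)E^T,
\]
where $A_0$ is arbitrary. Since $\|E\|^2\le2\Delta$, we can take $L=\|A_0\|+2\Delta$. Suppose that the weights are redrawn uniformly and independently at rate $\lambda$, and that the network is $(\alpha,\beta)$-stable. Theorem \ref{th:main}, with $m=1$, provides a certificate for the rate $\alpha-\eps$ in which each monomial involves $O((1+L/\lambda)\log(2\beta L/\eps))$ edges, whatever the size of the graph.

\subsection{One clock versus many clocks}

Take $A=f-1/2$ as in Theorem \ref{th:lower}. With independent clocks of rate $4$, we have $\J f=-12f$, and $P=6+f$ satisfies
\[
  -\A P-\tfrac12P=\tfrac12+\tfrac12(1+f)+2(1-f^2).
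\]
Here $1-f^2$ is the average of the polynomials $(1-\chi_e^2)+(\chi_e-f)^2\in\Sigma_{3,1}$, and $2(1+f)=(1+f)^2+(1-f^2)$. Thus $P$ solves Box 1 for the rate $1/4$ with $(k,r)=(3,1)$.

This explicit solution relies on fast jumps. Theorem \ref{th:main} shows that a bounded degree certifies any fixed rate below $1/4$, for every fixed positive jump rate. At the jump rate $1/2$, each parameter has the same law as in Theorem \ref{th:lower}(b). Synchronizing the clocks therefore raises the required degree from $O(1)$ to $\Omega(N)$, although the system remains $(1/4,1)$-stable.

\section{Future work}

Independence enters the proof through the tensor product of the rotations. It would be useful to know whether the result survives when the jump rate of a parameter depends weakly on its neighbors. A second problem is quantitative. Our constant $C_m$ is exponential in $m$, and we do not know whether a logarithmic bound such as \eqref{eq:order} holds for the synthesis program.

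\end{document}
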